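\documentclass[9pt,technote]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\boldl{{\boldsymbol l}}
\def\boldu{{\boldsymbol u}}
\def\bolds{{\boldsymbol s}}
\def\p{{\boldsymbol p}}
\def\X{{\mathcal X}}

\begin{document}
\title{Approximation Thresholds for Redundancy Minimization over Families of Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baer's framework of $d$-average $b$-redundancy links Huffman coding ($d=0$) to the minimization of maximal pointwise redundancy ($d=+\infty$). For a single source, a Huffman-like algorithm solves each of its problems. At $d=+\infty$ the same algorithm also finds the best prefix code for the worst of $m$ given sources. We determine how closely this optimum can be approached when $d$ is finite. For each fixed $d\ge-1$, a Shannon-type code comes within $1+\epsilon$ bits, and no polynomial-time algorithm comes within $1-\epsilon$ bits unless $\mathrm P=\mathrm{NP}$. Under the same assumption, the threshold is $1-1/k$ when $d=0$ and all nonzero probabilities are at least $1/k$, for a fixed integer $k\ge2$, and it is $(1+1/d)\log_2\log_2m+O(1)$ for fixed $d<-1$. If $d>0$ may grow with $m$, the threshold is asymptotically $\min\{1,(\log_2\log_2m)/d\}$ unless NP has quasipolynomial-time algorithms. None of these thresholds depends on $b>-1$.
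\end{abstract}

\section{Introduction}

One binary prefix code is to be chosen for the alphabet $\X=\{1,\ldots,n\}$ before it is known which of $m$ sources will use it. Source $j$ has probability mass function $\p_j=(p_{j,i})_{i\in\X}$ and support $\X_j$. We take $m,n\ge2$, suppose that each symbol lies in some support, and write $\lg$ for $\log_2$. A code is identified with its length vector $\boldl$, a vector of positive integers satisfying the Kraft inequality
$$\sum_{i\in\X}2^{-l_i}\le1.$$

For a single source, Huffman's algorithm~\cite{Huff} minimizes average redundancy. Baer~\cite{Baer} placed this problem in a framework with two parameters, $b$ and $d$, together with the problems of Campbell~\cite{Camp}, Nath~\cite{Nath}, and Drmota and Szpankowski~\cite{DrSz}. Average redundancy corresponds to $d=0$, maximal pointwise redundancy corresponds to $d=+\infty$, and Nath's problems join the two. Baer showed that Huffman-like algorithms solve all of them. He also showed that an analogue of the Shannon code is within one bit of optimal when $b$, $d$, and $b+d$ are at least $-1$.

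The maximal redundancy problem, however, was posed for a family of sources~\cite{Shta,DrSz}. There the worst case over the family reduces to a single weight vector, so Baer's algorithm for $d=+\infty$ handles families as well. We ask whether this extends to the rest of the framework, either exactly or with an error smaller than the one bit of the Shannon code.

With real-valued lengths, the problem for a family is well studied; see Davisson and Leon-Garcia~\cite{DaLe} for average redundancy and Yagli, Altu\u{g}, and Verd\'u~\cite{YAV} for exponential redundancy. With integer lengths and $d=0$, Angelopoulos, D\"urr, Elenter, and Melidi~\cite{ADEM} proved that exact minimization is NP-hard, even for two sources. Their reduction, from a partition problem, gives no constant additive gap. They also constructed a code that is within $\lceil\lg m\rceil$ bits of the Huffman code of every source.

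Here we find how many bits a polynomial-time algorithm must lose relative to the best prefix code for the family. Table~\ref{summary} lists the results and the assumptions they need. In particular, unless $\mathrm P=\mathrm{NP}$, the one-bit guarantee cannot be improved by any constant at any fixed $d\ge-1$. For growing $d$, under a stronger assumption, the loss starts to fall only when $d$ passes $\lg\lg m$.

\begin{table*}[t]
\caption{Loss in bits of polynomial-time algorithms for $m$ sources. The parameters $b>-1$, $\epsilon>0$, and the integer $k\ge2$ are fixed.}
\label{summary}
\centering
\begin{tabular}{llll}
\hline
Problem & Achievable & Not achievable & Unless\\
\hline
fixed $d\ge-1$ & $1+\epsilon$ & $1-\epsilon$ & $\mathrm P=\mathrm{NP}$\\
$d=0$, nonzero probabilities $\ge1/k$ & $1-1/k+\epsilon$ & less than $1-1/k$ & $\mathrm P=\mathrm{NP}$\\
$d=d(m)>0$ & $\min\{1+\epsilon,(\lg\lg m+7)/d\}$ & $(1-\epsilon)\min\{1,(\lg\lg m)/d\}$ & NP is in quasipolynomial time\\
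fixed $d<-1$ & $(1+1/d)\lg\lg m+8$ & $(1+1/d)\lg\lg m-O(1)$ & $\mathrm P=\mathrm{NP}$\\
\hline
\end{tabular}
\end{table*}

The proofs draw on work on multidimensional packing. Using the cliques of a graph as constraints is an idea of Chekuri and Khanna~\cite{ChKh}, and Sandeep~\cite{Sand} amplified it with lexicographic products. The algorithm for large $d$ follows the approach to min-max selection in~\cite{KKZ,Doer}, with the Kraft inequality in place of a cardinality constraint. The algorithm for $d<-1$ uses multiplicative weights as in~\cite{Youn}.

Section~\ref{back} recalls the framework and states the problem for a family. Section~\ref{hard} gives the main lower bounds. Matching algorithms follow in Section~\ref{onebit} for moderate $d$ and in Section~\ref{large} for large $d$. Section~\ref{neg} treats $d<-1$, and Section~\ref{conclusion} concludes.

\section{Background: $d$-average $b$-redundancy}
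\label{back}

Throughout, $b$ is a fixed rational number greater than $-1$, or $+\infty$. The ideal real-valued lengths of source $j$ are
$$l_{j,i}^\dagger=-\frac1{1+b}\lg p_{j,i}+\lg\sum_{i'\in\X_j}p_{j,i'}^{1/(1+b)},\qquad i\in\X_j.$$
Its $d$-average $b$-redundancy~\cite{Baer} is
$$R_{b,d}(\p_j,\boldl)=\frac1d\lg\sum_{i\in\X_j}p_{j,i}2^{d(l_i-l_{j,i}^\dagger)}.$$
At $d=0$ this means the average of $l_i-l_{j,i}^\dagger$ under $\p_j$, and at $d=+\infty$ it means the maximum. It is nondecreasing in each $l_i$, and adding a constant to all lengths adds that constant to it. For the family, put
$$R(\boldl)=\max_jR_{b,d}(\p_j,\boldl),\qquad R^*=\min_{\boldl}R(\boldl),$$
where the minimum is over codes. The \emph{loss} of a code is $R(\boldl)-R^*$. Contracting nodes with one child in a code tree shows that some optimal code has all lengths at most $n$.

The input is the explicit list of the rational numbers $p_{j,i}$, and running time is counted in bit operations. In our algorithms $d$ is rational, and $\epsilon\in(0,1)$ is always a constant. The ideal lengths can be computed to polynomially many bits in polynomial time. They lie in $[0,\Lambda]$ for an integer $\Lambda$ polynomial in the input length, so $-\Lambda<R^*\le n$.

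For $d=+\infty$ we have $R(\boldl)=\max_i(w_i+l_i)$, where $w_i$ is the largest value of $-l_{j,i}^\dagger$ over the sources whose supports contain $i$. This is minimized by the tree-height algorithm~\cite{Park,Baer}, which repeatedly replaces the two smallest weights $w,w'$ by $1+\max(w,w')$. For $b=0$ it can be run exactly on the rational numbers $2^{w_i}=\max_jp_{j,i}$. For other $b$, the only error is that of evaluating the weights.

For finite $d\ne0$ and a target value $T$, it is convenient to set
\begin{equation}
a_{j,i}(\ell)=p_{j,i}2^{d(\ell-l_{j,i}^\dagger-T)},
\label{coef}
\end{equation}
with $a_{j,i}=0$ for $i\notin\X_j$. Then
\begin{equation}
R_{b,d}(\p_j,\boldl)=T+\frac1d\lg\sum_{i\in\X}a_{j,i}(l_i).
\label{target}
\end{equation}

Call a family \emph{$k$-flat} if each of its sources is uniform on a set of $k$ symbols. All its ideal lengths equal $\lg k$, whatever $b$ is. Our lower bounds use only such families, and our algorithms use only the range and computability of the ideal lengths. The results for $d=0$ therefore also hold for the worst-case length and the regret of~\cite{ADEM}, in which the ideal lengths are replaced by zeros and by Huffman lengths, respectively.

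\section{Hardness of minimization for finite $d$}
\label{hard}

Suppose that $n$ slightly exceeds $2^L$. Then a few symbols must have codewords longer than $L$. In a $k$-flat family with $k$ large, these symbols cost almost nothing if no support contains two of them. They cost a full bit if they fill a support. We show that the two situations are hard to tell apart.

Let $\alpha(G)$ be the independence number of a graph $G$ with $N$ vertices. Zuckerman~\cite{Zuck}, building on H{\aa}stad~\cite{Hast}, proved that for every $\eta>0$ it is NP-hard to approximate $\alpha(G)$ within a factor $N^{1-\eta}$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm distinguishes
\begin{equation}
\alpha(G)\ge N^{3/4}\quad\mbox{from}\quad\alpha(G)\le N^{1/4},
\label{gap}
\end{equation}
since such an algorithm would approximate $\alpha(G)$ within $N^{3/4}$. Likewise, a quasipolynomial-time algorithm for (\ref{gap}), meaning one with running time $2^{(\lg N)^{O(1)}}$, would give one for all of NP.

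If $G$ has vertex set $V$, its lexicographic power $G^t$ has vertex set $V^t$. Two distinct sequences are adjacent when their entries are adjacent in $G$ at the first position where they differ. If $I$ is independent in $G$, then $I^t$ is independent in $G^t$. In the other direction we have the following bound.

\begin{lemma}
\label{lex}
Let $t,h\ge0$ be integers. If $S\subseteq V^t$ contains no clique of $G^t$ of size $2^h$, then $|S|\le(\alpha(G)+1)^tN^h$.
\end{lemma}

\begin{IEEEproof}
Write $\alpha=\alpha(G)$ and use induction on $t$. If $t=0$ then $|S|\le1$, and if $h=0$ then $S$ is empty. Otherwise, for $v\in V$, let $S_v\subseteq V^{t-1}$ consist of the continuations of $v$ in $S$. No $S_v$ contains a clique of size $2^h$. The vertices $v$ for which $S_v$ contains a clique of size $2^{h-1}$ form an independent set, because two adjacent ones would give a clique of size $2^h$ in $S$. Thus
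$$|S|\le\alpha(\alpha+1)^{t-1}N^h+N(\alpha+1)^{t-1}N^{h-1}=(\alpha+1)^tN^h.$$
\end{IEEEproof}

The following procedure takes a graph with $N\ge64$ vertices and an integer $k\ge2$. It involves neither $b$ nor $d$.

\begin{center}
{\bf Procedure for Constructing the Family}
\end{center}
\begin{enumerate}
\item Let $h=\lceil\lg k\rceil$, $L=\lceil4h\lg N\rceil$, $\sigma=\lfloor N^{3h}/2\rfloor$, and $n=2^L+\sigma$.
\item Add $n-N^{4h}$ new vertices to $G^{4h}$, each adjacent to every other vertex. The $n$ vertices of the resulting graph are the symbols.
\item For each clique of size $k$ in this graph, include the source that is uniform on it.
\end{enumerate}

We have $n\le3N^{4h}$ and $\sigma>N^{3h}/4+k$. There are at least $\sigma$ new vertices, so every symbol lies in a support and $N\le m\le n^k$. The construction takes time $n^{O(k)}$. The gap it produces is
$$\gamma(k,d)=-\frac1d\lg\frac{1+(k-1)2^{-d}}k,\qquad\gamma(k,0)=1-\frac1k.$$
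Say that a code \emph{overflows} if all $k$ symbols of some support have lengths greater than $L$.

\begin{lemma}
\label{red}
Let $d$ be finite. If $\alpha(G)\le N^{1/4}$, every code overflows. If $\alpha(G)\ge N^{3/4}$, every code that overflows has loss at least $\gamma(k,d)$.
\end{lemma}

\begin{IEEEproof}
Let $\alpha(G)\le N^{1/4}$. By the Kraft inequality, at most $2^L$ symbols have length at most $L$, so at least $\sigma$ symbols are longer. Suppose that the longer symbols contain no clique of size $k$. Then fewer than $k$ of them are new vertices. Since $k\le2^h$, Lemma~\ref{lex} bounds the number of the others by
$$(2N^{1/4})^{4h}N^h=16^hN^{2h}\le N^{3h}/4.$$
This contradicts $\sigma>N^{3h}/4+k$.

Now let $\alpha(G)\ge N^{3/4}$. Then $G^{4h}$ has an independent set of size $2\sigma\le N^{3h}$. Give its symbols length $L+1$, and give the other $2^L-\sigma$ symbols length $L$. The Kraft sum is $1$, and each support contains at most one symbol of length $L+1$. Therefore
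$$R^*\le L-\lg k+\frac1d\lg\frac{k-1+2^d}k=L+1-\lg k-\gamma(k,d),$$
with the limiting interpretation at $d=0$. A code that overflows has $R(\boldl)\ge L+1-\lg k$.
\end{IEEEproof}

\begin{theorem}
\label{fixed}
Fix a finite $d$ and an integer $k\ge2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has loss less than $\gamma(k,d)$ on all $k$-flat families. Consequently, unless $\mathrm P=\mathrm{NP}$, none has loss at most $1-\epsilon$ on all families.
\end{theorem}

\begin{IEEEproof}
For fixed $k$ the construction takes polynomial time. By Lemma~\ref{red}, running such an algorithm and checking whether its code overflows decides (\ref{gap}). The last statement follows because $\gamma(k,d)\to1$ as $k\to\infty$.
\end{IEEEproof}

The fixed-length code with all lengths $L+1$ has $R(\boldl)=L+1-\lg k$. It is thus hard to improve on the fixed-length code at all, even when some code improves on it by nearly a bit.

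When $b+d>-1$, the $1-\epsilon$ bound also holds for strictly positive probabilities, as assumed in~\cite{Baer}. Replace each zero probability by $2^{-cn}$, for a large constant $c$, and renormalize. The sources remain permutations of one another. For $d\ne0$, their redundancies therefore equal $\frac1d\lg\sum_ip_{j,i}^{1+d/(1+b)}2^{dl_i}$ up to a common constant, and the exponent of $p_{j,i}$ is positive. For lengths at most $n$, the new terms form an exponentially small fraction of this sum. For $d=0$, the average lengths change by exponentially little. The loss of every such code thus changes by $o(1)$.

Because the family does not depend on $d$, the same construction applies when $d$ grows.

\begin{theorem}
\label{growing}
Let $d(m)$ be a positive rational number computable in time polynomial in $m$. Unless NP has quasipolynomial-time algorithms, no polynomial-time algorithm has, for $d=d(m)$ and all sufficiently large $m$, loss at most
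$$(1-\epsilon)\min\{1,(\lg\lg m)/d\}.$$
\end{theorem}

\begin{IEEEproof}
Take $k=2^h$. For $d\ge h$ we have $1+(k-1)2^{-d}\le2$, so $\gamma(k,d)\ge(h-1)/d$. Moreover, $\gamma(k,d)$ is an exponential average with parameter $-d$, namely that of a variable equal to $0$ with probability $1/k$ and to $1$ otherwise. It is therefore nonincreasing in $d$. Hence, for all $d>0$,
$$\gamma(k,d)\ge(1-1/h)\min\{1,h/d\}.$$
Fix $C>2/\epsilon$ and let $h=\lceil C\lg\lg N\rceil$. The construction then takes time quasipolynomial in $N$. Since $\lg m\le2^h(4h\lg N+2)$, we have $\lg\lg m\le(1+2/C)h$ for large $N$. It follows that, for large $N$,
$$\gamma(k,d)>(1-\epsilon)\min\{1,(\lg\lg m)/d\}.$$
By Lemma~\ref{red}, the supposed algorithm would decide (\ref{gap}) in quasipolynomial time.
\end{IEEEproof}

\section{Minimization to within one bit}
\label{onebit}

A \emph{fractional code} assigns to each symbol $i$ a probability distribution $(x_{i,\ell})$ on the lengths $\ell\in\{1,\ldots,n\}$, in such a way that the numbers
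$$q_i=\sum_\ell x_{i,\ell}2^{-\ell}$$
sum to at most $1$. Its Shannon code $\boldu$ has $u_i=\lceil-\lg q_i\rceil$. Thus $1\le u_i\le n$ and
\begin{equation}
2^{-u_i}\le q_i<2^{1-u_i}.
\label{ceil}
\end{equation}
The first upper bound is the usual Shannon code argument.

\begin{theorem}
\label{shannon}
For $d\ge-1$, a code with loss at most $1+\epsilon$ can be found in time polynomial in the input length and $|d|$.
\end{theorem}

\begin{IEEEproof}
Let $f(r)=(2^{dr}-1)/d$, or $f(r)=r$ if $d=0$. This function is increasing, and
$$f(R_{b,d}(\p_j,\boldl))=\sum_{i\in\X_j}p_{j,i}f(l_i-l_{j,i}^\dagger).$$
Minimizing $\max_j\sum_{i,\ell}p_{j,i}x_{i,\ell}f(\ell-l_{j,i}^\dagger)$ over fractional codes is a linear program whose value is at most $f(R^*)$. On $[-\Lambda,n+1]$, the quantity $|\lg f'|$ is polynomially bounded. Coefficients with polynomially many bits therefore suffice to find a rational fractional code of value at most $f(R^*+\epsilon)$.

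For $d\ge-1$ and any $\lambda$, the function $q\mapsto f(-\lg q-\lambda)$ is convex. By Jensen's inequality, the real lengths $-\lg q_i$ have redundancy at most $R^*+\epsilon$ for every source. Rounding them up adds at most $1$.
\end{IEEEproof}

For Huffman's criterion, a stronger linear program shows that the gap $\gamma(k,0)$ of Theorem~\ref{fixed} is the threshold for every $k$. This holds for a larger class than the flat families.

\begin{theorem}
\label{local}
Let $d=0$ and fix an integer $k\ge2$. If all nonzero probabilities are at least $1/k$, a code with loss at most $1-1/k+\epsilon$ can be found in polynomial time.
\end{theorem}

\begin{IEEEproof}
Replace each $\sum_ip_{j,i}l_{j,i}^\dagger$ by a rational number $H_j$ within $\epsilon/2$ of it. This changes losses by at most $\epsilon$, so it suffices to obtain loss $1-1/k$ for the modified problem.

Given $T$, call a vector $\bolds\in\{1,\ldots,n\}^{\X_j}$ admissible for source $j$ if $\sum_ip_{j,i}s_i\le H_j+T$. We seek a fractional code together with, for each $j$, a distribution on the admissible vectors whose marginals are the distributions $(x_{i,\ell})$, $i\in\X_j$. Since $|\X_j|\le k$, this is a linear program of polynomial size. It is feasible for $T=R^*$, and $R^*$ is one of the at most $mn^k$ numbers $\sum_ip_{j,i}s_i-H_j$. Trying these numbers in increasing order gives a solution with $T\le R^*$. We output its Shannon code $\boldu$.

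Fix $j$, draw $\bolds$ from its distribution, and put $\delta_i=s_i-u_i+1$. By (\ref{ceil}), each $2^{-\delta_i}$ has expectation less than $1$. Some admissible $\bolds$ therefore satisfies $\sum_ip_{j,i}2^{-\delta_i}<1$. For this vector let
$$A=\sum_{\delta_i>0}p_{j,i}\delta_i,\qquad B=\sum_{\delta_i<0}p_{j,i}|\delta_i|.$$
For integers $\delta\ge0$ we have $2^{-\delta}\ge1-\delta/2$ and $2^\delta\ge1+\delta$. Thus $1>1-A/2+B$, that is, $A>2B$.

Each of $A$ and $B$ is either zero or at least $1/k$. If $B=0$, then $A-B=A\ge1/k$. Otherwise $A-B>B\ge1/k$. In both cases,
$$\sum_ip_{j,i}u_i=\sum_ip_{j,i}s_i+1-(A-B)\le H_j+R^*+1-\frac1k.$$
\end{IEEEproof}

\section{Minimization near maximal redundancy}
\label{large}

The gap $\gamma(k,d)$ is also nearly attained when $d$ is large, and here the tree-height algorithm suffices. Let $d>0$, let all supports have size at most $k$, and put
$$w_i=\max_{j:\,i\in\X_j}\left(\frac1d\lg p_{j,i}-l_{j,i}^\dagger\right).$$
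A sum of at most $k$ positive terms lies between its largest term and $k$ times that term, so
$$\max_i(w_i+l_i)\le R(\boldl)\le\max_i(w_i+l_i)+\frac{\lg k}d.$$
The tree-height algorithm thus has loss at most $(\lg k)/d$, apart from the error in evaluating the weights. For fixed $k$ and $d$, Theorem~\ref{fixed} shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves this guarantee by more than $\frac1d\lg(1+(k-1)2^{-d})$. This amount is exponentially small in $d$.

For unrestricted supports the same argument gives only $(\lg n)/d$. To match Theorem~\ref{growing}, we shorten some codewords of a Shannon code by one bit.

Given $T$, compute nonnegative rational numbers $\tilde a_{j,i}(\ell)$, nondecreasing in $\ell$, that approximate (\ref{coef}) in the sense that
\begin{equation}
\min\{a_{j,i}(\ell),2\}-1/n\le\tilde a_{j,i}(\ell)\le a_{j,i}(\ell).
\label{approx}
\end{equation}
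Monotonicity can be ensured by taking running maxima. Call $T$ \emph{feasible} if there is a fractional code with two properties. First, $x_{i,\ell}=0$ whenever $\tilde a_{j,i}(\ell)>1$ for some $j$. Second, the numbers $c_{j,i}=\sum_\ell x_{i,\ell}\tilde a_{j,i}(\ell)$ satisfy $\sum_ic_{j,i}\le1$ for every $j$.

Feasibility is decided by linear programming. By (\ref{target}), every $T\ge R^*$ is feasible. Bisection on $[-\Lambda,n]$, keeping a feasible upper endpoint and a lower endpoint below $R^*$, therefore finds a feasible $T\le R^*+1/d$. We apply the following procedure to its fractional code.

\begin{center}
{\bf Procedure for Shortening the Shannon Code}
\end{center}
\begin{enumerate}
\item Let $y_i=2-q_i2^{u_i}$, which lies in $(0,1]$ by (\ref{ceil}), and let $F=\{i:y_i<1/6\}$. Set $\xi_i=1$ for $i\notin F$. For bits $\xi_i$, $i\in F$, still to be chosen, write
$$Y=\sum_{i\in F}y_i2^{-u_i},\qquad Z=\sum_{i\in F}\xi_i2^{-u_i}.$$
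\item If some $i\in F$ has $2^{-u_i}\ge Y$, set $\xi_i=1$ for one such symbol and $\xi_i=0$ on the rest of $F$.
\item Otherwise, if $F$ is nonempty, choose the bits so that $\Psi<1$, where
$$\Psi=\frac{(Z-6Y)^2}{25Y^2}+\frac1{2^{19}m}\sum_j\prod_{i\in F}\bigl(1+\xi_i\tilde a_{j,i}(u_i)\bigr).$$
\item Output $l_i=u_i-1+\xi_i$.
\end{enumerate}

\begin{theorem}
\label{shorten}
For $d>0$ given as part of the input, a code with loss at most $(\lg\lg m+7)/d$ can be found in polynomial time.
\end{theorem}

\begin{IEEEproof}
By Markov's inequality applied to $2^{-\ell}$, the distribution $(x_{i,\ell})$ has mass at most $q_i2^{u_i-1}=1-y_i/2$ on lengths below $u_i$. Similarly, it has mass less than $1/2$ on lengths below $u_i-1$. Monotonicity of $\tilde a_{j,i}$ now gives
\begin{equation}
\begin{gathered}
\tilde a_{j,i}(u_i)\le1,\qquad y_i\tilde a_{j,i}(u_i)\le2c_{j,i},\\
\tilde a_{j,i}(u_i-1)\le2c_{j,i}\quad\mbox{if }u_i\ge2.
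\end{gathered}
\label{markov}
\end{equation}

We first check that step 3 can be carried out. Let the bits be independent, with $\xi_i=1$ having probability $6y_i$. Then $Z$ has mean $6Y$. Since every $2^{-u_i}$ with $i\in F$ is less than $Y$, its variance is at most $6Y^2$. By (\ref{markov}), each product in $\Psi$ has expectation at most $e^{12}<2^{18}$. The expectation of $\Psi$ is thus at most $6/25+1/2<1$. Its conditional expectations are computable exactly in polynomial time. We can therefore fix the bits one at a time without increasing the expectation, as in~\cite{Ragh}.

If $\Psi<1$, then $Z>Y$ and each product is less than $2^{19}m$. Since $1+a\ge2^a$ for $a\in[0,1]$, we obtain
\begin{equation}
Z\ge Y,\qquad\sum_{i\in F}\xi_i\tilde a_{j,i}(u_i)\le\lg m+19.
\label{load}
\end{equation}
These inequalities also hold if step 2 applies or $F$ is empty.

Next, the output is a code. If $u_i=1$, then $q_i=1/2$ and $y_i=1$, so $l_i=1$. Thus all lengths are positive. Also $2^{-l_i}=q_i-(\xi_i-y_i)2^{-u_i}$, and $\xi_i\ge y_i$ outside $F$. The Kraft sum is therefore at most $1-(Z-Y)\le1$.

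Finally, consider $\sum_i\tilde a_{j,i}(l_i)$. By (\ref{markov}), the symbols outside $F$ contribute at most $12$, and those with $\xi_i=0$ contribute at most $2$. The remaining symbols are covered by (\ref{load}). Every term is at most $1$, so (\ref{approx}) gives $a_{j,i}(l_i)\le\tilde a_{j,i}(l_i)+1/n$. Hence
$$\sum_ia_{j,i}(l_i)\le\lg m+34\le35\lg m.$$
By (\ref{target}) and the choice of $T$, the loss is at most $(\lg\lg m+\lg70)/d$.
\end{IEEEproof}

Using Theorem~\ref{shannon} when it gives the better guarantee, which requires $d\le\lg\lg m+7$, we obtain the third row of Table~\ref{summary}. For example, if $d=\lceil c\lg\lg m\rceil$ with $c>0$ a fixed rational number, the threshold is $\min\{1,1/c\}$ under the assumption of Theorem~\ref{growing}.

\section{Minimization for $d<-1$}
\label{neg}

For a single source and $d<-1$, a unary code is optimal~\cite{Baer}. For a family, the convexity used in Theorem~\ref{shannon} fails, and the problem becomes one of covering. Put $\tau=-d>1$ and $\mu=\lceil\lg m\rceil$. By (\ref{target}), $R(\boldl)\le T$ holds exactly when $\sum_ia_{j,i}(l_i)\ge1$ for all $j$.

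In this section $\tilde a_{j,i}(\ell)$ denotes a nonnegative rational number that approximates $\min\{a_{j,i}(\ell),1\}$ from below to within $1/(2n)$.

\begin{center}
{\bf Procedure for Covering the Sources}
\end{center}
\begin{enumerate}
\item Start with $v_j=1$ for each source and $z_i=0$ for each symbol.
\item Find a symbol $i$ and a length $1\le\ell\le\lceil\lg n\rceil$ with
$$\sum_jv_j\tilde a_{j,i}(\ell)\ge2^{-\ell-2}\sum_jv_j,$$
and fail if there is none. Add $2^{-\ell}$ to $z_i$, and multiply each $v_j$ by $1-\tilde a_{j,i}(\ell)/2$.
\item Repeat step 2 until $\sum_iz_i\ge16\mu$. Then output
$$l_i=\left\lceil\lg\frac{16\mu+1}{z_i+1/(2n)}\right\rceil.$$
\end{enumerate}

The lower bound uses the hardness of set cover~\cite{RaSa,DiSt} in the following form. There is a constant $c_0>0$ such that, given $m$ nonempty sets, it is NP-hard to approximate within a factor $c_0\ln m$ the least size of a set meeting them all.

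\begin{theorem}
\label{cover}
Fix a rational $d<-1$. A code with loss at most $(1+1/d)\lg\lg m+8$ can be found in polynomial time. There is an absolute constant $C$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has loss at most $(1+1/d)\lg\lg m-C$ for all sufficiently large $m$.
\end{theorem}

\begin{IEEEproof}
Suppose that $T\ge R^*$, and truncate the lengths of an optimal code at $\lceil\lg n\rceil$. The resulting lengths $s_i$ satisfy $\sum_i2^{-s_i}\le2$ and $\sum_i\tilde a_{j,i}(s_i)\ge1/2$ for each $j$. By averaging, one of the pairs $(i,s_i)$ meets the requirement of step 2. The procedure thus cannot fail when $T\ge R^*$. Trying the integers in $[-\Lambda,n]$ in increasing order gives a successful run with $T\le R^*+1$.

Each run has $O(n\mu)$ steps. At the end $\sum_iz_i\le16\mu+1/2$, so the output is a code, and $2^{-l_i}\ge z_i/(34\mu)$.

A step with length $\ell$ multiplies $\sum_jv_j$ by at most $1-2^{-\ell}/8\le2^{-2^{-\ell}/8}$. At the end, therefore, each $v_j$ is at most $m2^{-2\mu}\le2^{-\mu}$. Since $1-a/2\ge2^{-a}$ on $[0,1]$, the values $a_{j,i}(\ell)$ of the chosen pairs, counted with multiplicity, sum to at least $\mu$ for each $j$.

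Now $a_{j,i}(\ell)=a_{j,i}(0)2^{-\tau\ell}$, and $z\mapsto z^\tau$ is superadditive. Hence $\sum_ia_{j,i}(0)z_i^\tau\ge\mu$, and so
$$\sum_ia_{j,i}(l_i)\ge(34\mu)^{-\tau}\mu.$$
By (\ref{target}), the loss is at most $1+\lg34+(1-1/\tau)\lg\mu$. As $\mu\le2\lg m$, the upper bound follows.

For the lower bound, take nonempty sets $\X_1,\ldots,\X_m$, and let $K$ be the least size of a set meeting them all. Instances with bounded $m$ can be solved by exhaustive search, so let $m$ be large. Adding private elements to each set, which does not change $K$, we can give all the sets the same size $k\ge2$. For the corresponding $k$-flat family, $R(\boldl)$ differs by a constant from
$$\rho(\boldl)=\max_j\Bigl(-\frac1\tau\lg\sum_{i\in\X_j}2^{-\tau l_i}\Bigr)\ge0.$$
Giving length $\lceil\lg K\rceil+1$ to $K$ symbols that meet all the sets leaves room for the other symbols. The minimum of $\rho$ is thus at most $\lg K+2$.

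Conversely, take any code and write $\rho=\rho(\boldl)$. Select each symbol $i$ independently with probability
$$\min\{1,2^{\tau(\rho-l_i)}\ln m\}\le2^{\rho-l_i}(\ln m)^{1/\tau}.$$
Since $\sum_{i\in\X_j}2^{\tau(\rho-l_i)}\ge1$, each set is missed with probability at most $1/m$. Add one element of each missed set. Taking expectations and using the Kraft inequality, we get
$$K\le2^\rho(\ln m)^{1/\tau}+1\le2^{\rho+1}(\ln m)^{1/\tau}.$$
If the code has loss at most $(1-1/\tau)\lg\lg m-C$, the right-hand side is at most $2^{3-C}K\lg m$. Evaluating it to within a factor of $2$ then approximates $K$ within $c_0\ln m$, provided $C$ is a large enough absolute constant.
\end{IEEEproof}

\section{Conclusion}
\label{conclusion}

For one source, the problems of Baer's framework are all solved by similar algorithms. For a family they fall into three ranges, assuming $\mathrm P\ne\mathrm{NP}$. At $d=+\infty$ the Huffman-like solution remains optimal. At every fixed $d\ge-1$ the approximation threshold is the one bit of the Shannon code. At every fixed $d<-1$ it grows as $(1+1/d)\lg\lg m$. If NP has no quasipolynomial-time algorithms, the passage from one bit to none takes place on the scale $d\approx\lg\lg m$.

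Two questions remain. For $k$-flat families, the lower bound $\gamma(k,d)$ is the threshold at $d=0$ and is within an exponentially small term of it for large $d$, but we have not determined the threshold in between. It would also be of interest to prove Theorem~\ref{growing} assuming only $\mathrm P\ne\mathrm{NP}$.

\end{document}
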